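\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\mF}{\mathcal F}
\newcommand{\mE}{\mathcal E}

\title{Minimax Estimation of All Target Proportions with an Unobservable Source Subpopulation: Exact Rates under a Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider domain adaptation with a binary label and a binary background when one of the four resulting subpopulations is absent from the source. For samples of size of order $N$, the main theorem of \citet{ying} estimates two of the four target proportions with error $N^{-1/2}+r\sqrt{\log N}$, where $r$ is the error of a fitted classifier. It does not cover the absent subpopulation. We estimate all four proportions with error $N^{-1/2}+r^{1+\nu}$, where $r$ is now the error of a domain classifier and $\nu\ge0$ is a margin exponent. The anchor set condition alone gives $\nu=0$. We show that this bound is optimal for black-box classifiers. When the domain probability is $s$-H\"older on $[0,1]^q$ and the feature distribution is otherwise arbitrary, we prove that the minimax rate is exactly
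\[
N^{-1/2}+\left\{(\log N/N)^{s/(2s+q)}(\log N)^{-2}\right\}^{1+\nu}.
\]
In particular, the whole vector is estimable at the root-$N$ rate if and only if $2s\nu\ge q$. The rate is attained, without knowledge of $\nu$, by moment matching with random signed weights.
\end{abstract}
{\bf Key Words:} Unsupervised domain adaptation, Mixture proportion estimation, Margin condition, Minimax rate

\section{Introduction}\label{sec:intro}

In unsupervised domain adaptation, a predictor for an unlabeled target population is learned from a labeled source population. \citet{ying} introduced a version in which each unit has a binary label $Y$ and a binary background $A$, and the combination $(Y,A)=(1,1)$ occurs only in the target. An example is a training set of bird images with no waterbird on water. They showed that the target predictive probabilities are determined by observable regression functions and the target proportions $\beta_{ya}$ of the four subpopulations.

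Their main result, Theorem 1, concerns a distribution matching estimator of $\bb=(\beta_{10},\beta_{00})^{\rm T}$. Let $n_{1\cdot0}$ and $n_{0\cdot0}$ count the source and target units with $A=0$. If a source classifier has sub-Gaussian pointwise error of scale $r_{n_{1\cdot0}}$, then with probability at least $1-6\delta$,
\begin{equation}\label{eq:old}
\|\wh\bb-\bb\|_1\le C\left(r_{n_{1\cdot0}}\sqrt{\log n_{0\cdot0}}+n_{1\cdot0}^{-1/2}+n_{0\cdot0}^{-1/2}\right)\sqrt{\log(1/\delta)}.
\end{equation}
This bound is of first order in the classifier error. It also concerns only the background $A=0$, in which nothing is missing. Prediction for $A=1$ requires $\beta_{01}$, or equivalently $\beta_{11}$. \citet{ying} note that an anchor set identifies these two proportions, but they analyze no estimator of them, and their identification lemma treats $\beta_{11}$ as known.

For $\bb$ alone, the classifier error can be removed by a standard moment estimator. Our subject is the complete vector $\bb_+=(\beta_{10},\beta_{00},\beta_{01},\beta_{11})^{\rm T}$. Its difficulty depends on how much probability lies at features where the absent subpopulation is possible but very rare. We measure this by a margin exponent $\nu\ge0$. With $N$ the smaller of the two sample sizes, our contributions are the following.
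\begin{itemize}
\item Under the same type of black-box assumption as in (\ref{eq:old}), we estimate all of $\bb_+$ with error $N^{-1/2}+r^{1+\nu}$ (Theorem~\ref{thm:black}).
\item Under H\"older smoothness, and with no density assumption on the features, we attain the rate displayed in the abstract (Theorem~\ref{thm:smooth}). When $2s\nu<q$, this is strictly faster than the black-box bound evaluated at the optimal regression rate $r=N^{-s/(2s+q)}$. One estimator serves every $\nu$.
\item We prove matching lower bounds for both results, including the logarithmic factors (Theorem~\ref{thm:lower}). They show that $2s\nu=q$ is the exact threshold for root-$N$ estimation.
\end{itemize}

\section{Related Work}

\paragraph{Label shift}
Within the background $A=0$, estimating $\bb$ is a binary label shift problem. Moment estimators attain the root-$N$ rate with any classifier whose mean differs between the two classes \citep{lipton,vaz}, and \citet{tian} study efficiency. Part (i) of Theorem~\ref{thm:black} applies this known idea. We include it so that our result contains the conclusion of (\ref{eq:old}).

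\paragraph{Mixture proportion estimation}
Within the background $A=1$, one observes a mixture and one of its two components. Under irreducibility alone, convergence can be arbitrarily slow \citep{blanchard}. With an anchor set, \citet{scott} obtained a nearly parametric rate for each fixed pair of distributions. Theorem~\ref{thm:lower} shows that such a rate cannot hold uniformly over our classes when $2s\nu<q$. Root-$N$ bounds are also known under exact kernel separability \citep{ramaswamy}, and for a known component when the other vanishes on an interval \citep{nguyen}. Estimators based on the extreme values of a fitted regression function have guarantees of first order in its error \citep{liu,reeve}. Other recent work changes the identifying assumption \citep{zhu,hirose}.

The closest method is the best bin estimator of \citet{garg}. It has the root-$N$ rate when the highest scores of a classifier form a pure bin, and its authors leave open when this happens. Our threshold estimator is a variant of theirs. We bound its impurity under a margin condition and prove that the resulting rate is optimal among black-box procedures. Under smoothness we go beyond that rate by replacing bins with signed weights.

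\paragraph{Margin conditions}
The margin condition comes from classification \citep{mammen}. The passage from $r$ to $r^{1+\nu}$ in Theorem~\ref{thm:black} follows the peeling argument of \citet{audibert}. In our problem, the level at which the margin is measured is itself the unknown parameter.

\paragraph{Nonsmooth functionals}
Estimating polynomials of logarithmic degree, and proving lower bounds with priors that share many moments, goes back to \citet{lepski}; see also \citet{juditsky}, \citet{cai} and \citet{han}. The closest result of this kind is due to \citet{carpentier}, who use Chebyshev polynomials to estimate a frequently attained minimum of a Gaussian mean vector. Truncating products of multiscale expansions is related to the construction of \citet{robins}, and our leave-one-out treatment of leverages is in the spirit of \citet{forster}. We combine these tools to build a weight function for a ratio estimator. Errors in the weight then cause no bias on the anchor set, which is what allows us to exploit the margin.

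\section{Problem Setup and Notation}\label{sec:setup}

Let $X\in\mathbb R^q$ be the features, and let $R=1$ indicate the source and $R=0$ the target. Following \citet{ying}, write
\[
\alpha_{ya}=\pr(Y=y,A=a\mid R=1),\quad \beta_{ya}=\pr(Y=y,A=a\mid R=0),\quad \varrho=\beta_{10}+\beta_{00}.
\]
Throughout, $\alpha_{11}=0$, the other $\alpha_{ya}$ are positive, and $X$ given $(Y,A)=(y,a)$ has the same law $P_{ya}$ in both domains. We observe $n_1$ i.i.d.\ copies of $(X,Y,A)$ from the source and, independently, $n_0$ i.i.d.\ copies of $(X,A)$ from the target. Put $N=\min(n_0,n_1)\ge2$. Let $\xi_0(x)=\pr(Y=1\mid x,A=0,R=1)$ and $\eta_1(x)=\pr(Y=1\mid x,A=1,R=0)$.

It is convenient to balance the domains. For $i\le N$, toss a fair coin $R_i$ and take $(X_i,A_i)$ from the $i$th unit of the indicated sample. This gives an i.i.d.\ \emph{pooled sample} of size $N$. In the pooled population define
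\[
\mu(\cdot)=\pr(X\in\cdot,\ A=1),\quad \kappa(x)=\pr(R=1\mid x,A=1),\quad
\theta=\frac{\alpha_{01}}{\alpha_{01}+\beta_{01}},\quad g=\theta-\kappa .
\]
We write $Pf=\int f\,dP$, and $\wh E$ for an average over a stated part of the pooled sample. Fitted functions are jointly measurable in $x$ and the data. Constants $c,C$ may change from line to line.

\section{Proposed Methodology}\label{sec:method}

\subsection{Model identification considerations}

An \emph{anchor set} is a measurable set with positive $P_{01}$-probability and zero $P_{11}$-probability. Its location is unknown.

\begin{lemma}\label{lem:id}
We have $g\,d\mu=(\theta\beta_{11}/2)\,dP_{11}$. Hence $g\ge0$ holds $\mu$-almost everywhere, with equality almost everywhere on every anchor set. Moreover,
\[
\eta_1=1-\frac{1-\theta}{\theta}\frac{\kappa}{1-\kappa},\qquad
E\{AW(X)(\theta-R)\}=\int Wg\,d\mu\quad\text{for }W\in L_1(\mu).
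\]
\end{lemma}

The lemmas of this section are proved in Appendix~\ref{app:method}. By Lemma~\ref{lem:id}, an anchor set identifies $\theta$ as the essential supremum of $\kappa$. Given $\wh\theta,\wh\beta_{10}\in[0,1]$ and the sample frequencies $\wh\alpha_{01},\wh\varrho$, we set
\begin{equation}\label{eq:beta}
\wh\beta_{00}=\wh\varrho-\wh\beta_{10},\quad
\wh\beta_{01}=\min\{1-\wh\varrho,\ \wh\alpha_{01}(1/\wh\theta-1)\},\quad
\wh\beta_{11}=1-\wh\varrho-\wh\beta_{01},
\end{equation}
with $\wh\beta_{01}=1-\wh\varrho$ if $\wh\theta=0$.

\subsection{Estimating the proportions by moment matching}

For $\beta_{10}$, fit $\wh\xi_0$ with values in $[0,1]$ on half of the source sample. Let $\bar\xi_{10}$ and $\bar\xi_{00}$ be its averages over the subpopulations $(1,0)$ and $(0,0)$ in the other half. Let $\bar\xi$ be the target average of $(1-A)\wh\xi_0(X)$. We use
\begin{equation}\label{eq:b10}
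(\bar\xi-\wh\varrho\,\bar\xi_{00})/(\bar\xi_{10}-\bar\xi_{00}).
\end{equation}

For $\theta$, take a weight function $W$ and a penalty $\epsilon>0$, and define
\[
\Theta(W,\epsilon)=\frac{\wh E\{AW(X)R\}-\epsilon}{\wh E\{AW(X)\}}
\]
if the denominator is positive, and $\Theta(W,\epsilon)=0$ otherwise. In the first case,
\begin{equation}\label{eq:ratio}
\theta-\Theta(W,\epsilon)=\frac{\epsilon+\wh E\{AW(X)(\theta-R)\}}{\wh E\{AW(X)\}} .
\end{equation}
If $\int Wg\,d\mu\ge0$ and $\epsilon$ covers the sampling error, then $\Theta(W,\epsilon)\le\theta$. We can therefore maximize over many weights.

The simplest weights are indicators. Given a fit $\wh\kappa$ and an independent pooled sample of size $n$, the \emph{threshold estimator} at level $\delta$ is
\begin{equation}\label{eq:thr}
\wt\theta=\max_{t\in\mathbb R}\Theta\left(I\{\wh\kappa\ge t\},\ \sqrt{\log(8/\delta)/(2n)}\right).
\end{equation}

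\subsection{Local polynomial fits for an arbitrary feature distribution}

The rest of this section assumes that $\mu$ is supported in $[0,1]^q$. It uses a smoothness $s$, a H\"older constant $L$ and an anchor mass $\gamma$, as in Assumptions~\ref{ass:margin} and~\ref{ass:holder} below. Put $\ell=\lceil s\rceil-1$, $d=\binom{\ell+q}{q}$ and $\lambda=12000d/\{\gamma(1-2^{-s})\}$.

Take a batch of $m$ pooled observations and a dyadic bandwidth $h\le1$ with $mh^q\ge1$. Let $J$ be the largest integer with $2^{Jq}\le(mh^q)^{1/2}$. For $0\le j\le J$, partition $[0,1]^q$ into \emph{level-$j$ cubes} of side $2^{-j}h$. Let $c_j(x)$ be the number of observations with $A_i=1$ in the level-$j$ cube containing $x$. Among weights $w_i$ on these observations that satisfy
\[
\textstyle\sum_iw_if(X_i)=f(x)\quad\text{for every polynomial $f$ of degree at most $\ell$},
\]
choose those of least Euclidean norm. Set $\wh\kappa_j(x)=\sum_iw_iR_i$ and $v_j(x)=\sum_iw_i^2$, with $v_j(x)=\infty$ if no such weights exist. The batch is \emph{good at $x$} if, for every $j\le J$, $v_j(x)$ is finite and
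\begin{equation}\label{eq:good}
c_j(x)v_j(x)\le\lambda2^{js},\qquad \{c_0(x)+mh^q\}v_j(x)\le\lambda2^{j(s+q)} .
\end{equation}
This property depends only on the \emph{design}, that is, on the pairs $(X_i,A_i)$.

\begin{lemma}\label{lem:fit}
If $mh^q\ge(8000d/\gamma)^2$, then $E\mu\{x:\text{the batch is not good at }x\}\le\gamma/1000$. Under Assumption~\ref{ass:holder}, given a design that is good at $x$, the fit $\wh\kappa_j(x)$ has absolute bias at most $L\sqrt\lambda\,h^s2^{-js/2}$ and variance at most $v_j(x)/4$. It deviates from its mean by more than $t$ with probability at most $2\exp\{-2t^2/v_j(x)\}$.
\end{lemma}

\subsection{Signed weights}\label{sec:signed}

Thresholding a fit cannot be expected to separate $g=0$ from values of $g$ below the error of the fit. We instead construct a noisy weight whose \emph{expectation} is a sharply peaked polynomial in $\kappa$. With $T_K$ the Chebyshev polynomial of degree $K$, let
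\[
F_K(y)=\frac{1-T_K(1-2y)}{2K^2y}.
\]
This is the Fej\'er kernel written as a polynomial. Let $p$ be the smallest even integer with $p\ge2+q/(2s)$, and write $F_K(y)^p=\sum_{k=0}^{pK}a_{K,k}y^k$.

\begin{lemma}\label{lem:poly}
We have $\sum_k|a_{K,k}|\le6^{pK}$. On $[0,1]$, $0\le F_K(y)\le\min\{1,(K^2y)^{-1}\}$. On $[0,1/(4K^2)]$, $F_K(y)\ge1/2$.
\end{lemma}

Split the pooled sample into five folds of size $n=\lfloor N/5\rfloor$. Let $h$ be the largest dyadic number not exceeding $(\log N/N)^{1/(2s+q)}$, and put
\[
K_0=\lceil\log N\rceil,\quad m=\lfloor n/(2K_0)\rfloor,\quad
H=2\sqrt\lambda\max\{Lh^s,(mh^q)^{-1/2}\}\asymp(\log N/N)^{s/(2s+q)} .
\]
\begin{enumerate}
\item On fold 1, compute the level-0 fit with the largest dyadic bandwidth not exceeding $N^{-1/(2s+q)}$. Set it to $-\infty$ where the fold is not good. On fold 2, compute $\wt\theta$ from (\ref{eq:thr}) with this fit and $\delta=0.05$.
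\item On fold 3, compute the level-0 fit $\wt\kappa$ with bandwidth $h$. Split fold 4 into $2K_0$ batches of size $m$, also with bandwidth $h$. Let $S$ be the set of $x$ at which fold 3 is good, at least $K_0$ batches are good, and $\wt\kappa(x)\ge\wt\theta-H$.
\item For $x\in S$, let $\wh\kappa_{i,j}(x)$ be the level-$j$ fit from the $i$th batch that is good at $x$. For real $t$ define
\[
Z_{i,0}=\frac{t-\wh\kappa_{i,0}(x)}{4H},\qquad Z_{i,j}=\frac{\wh\kappa_{i,j-1}(x)-\wh\kappa_{i,j}(x)}{4H}\quad(1\le j\le J),
\]
and
\begin{equation}\label{eq:W}
W_{K,t}(x)=I\{x\in S\}\Big(e^{-K}+\sum_{k=0}^{pK}a_{K,k}U_k\Big),\qquad
U_k=\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le D_0K}}\ \prod_{i=1}^kZ_{i,j_i},
\end{equation}
with $U_0=1$. Here $J$ is the depth for the batches of fold 4.
\item On fold 5, compute $\Theta(W_{K,t},\epsilon_K)$ with $\epsilon_K=e^{C_*K}(\log N)^3/\sqrt N$. Do so for all integers $1\le K\le\min(K_0/p,J/D_0)$ and all $t\in\{\wt\theta+iH/K^2:i=0,\dots,K^2\}$. The \emph{signed-weight estimator} $\check\theta$ is the maximum of these numbers and $\wt\theta$.
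\end{enumerate}
The constants $D_0$ and $C_*$ depend only on $(s,q)$ and are fixed in Lemma~\ref{lem:W}. The statistic $U_k$ estimates $\{(t-\kappa)/(4H)\}^k$. Restricting the \emph{sum} of the levels makes its bias exponentially small in $K$, while its variance grows only exponentially in $K$.

Algorithm~\ref{alg} collects the steps. The \emph{median version} of an estimator divides each sample that it uses into $\lceil4\log(1/\delta)\rceil$ groups of equal size, runs the estimator on each group, and returns a median. Estimates of $\beta_{10}$ and $\theta$ are clipped to $[0,1]$, and are set to zero when undefined.

\begin{algorithm}[htbp]
\caption{Estimation of the four target proportions.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} The source and target samples, and $\delta\in(0,1/2]$.
\State Let $\wh\beta_{10}$ be the median version of (\ref{eq:b10}).
\State \emph{Black-box option:} fit $\wh\kappa$ on $\lfloor N/2\rfloor$ pooled observations, and let $\wh\theta$ be (\ref{eq:thr}) on the rest.
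\Statex \emph{Smooth option:} let $\wh\theta$ be the median version of $\check\theta$.
\State Return $\wh\bb_+$ from (\ref{eq:beta}).
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

We need one condition on the background $A=0$. All other conditions concern $A=1$ and are used only for the two proportions that (\ref{eq:old}) omits.

\begin{assumption}\label{ass:xi}
There are $\Delta>0$ and $n_*$ such that, when $\wh\xi_0$ is fitted on at least $n_*$ source units, $\pr(P_{10}\wh\xi_0-P_{00}\wh\xi_0\ge\Delta)\ge0.95$.
\end{assumption}

\begin{remark}
The hypotheses behind (\ref{eq:old}) imply Assumption~\ref{ass:xi}. Their tail bound on the fitted logit gives $E(P_{10}+P_{00})|\wh\xi_0-\xi_0|\to0$, because the logistic function is Lipschitz. With $b_1=\alpha_{10}/(\alpha_{10}+\alpha_{00})$, Bayes' rule gives
\[
P_{10}\xi_0-P_{00}\xi_0=\var\{\xi_0(X)\mid A=0,R=1\}/\{b_1(1-b_1)\}.
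\]
This is positive under their identifiability condition $P_{10}\ne P_{00}$.
\end{remark}

\begin{assumption}\label{ass:margin}
For some $\gamma,B>0$ and $\nu\ge0$, we have $\alpha_{01}\ge\gamma$, $\mu(g=0)\ge\gamma$, and
\[
\mu(0<g\le t)\le Bt^\nu\quad\text{for all }t>0 .
\]
\end{assumption}

\begin{remark}
With $\nu=0$ and $B=1$, Assumption~\ref{ass:margin} holds for some $\gamma$ whenever an anchor set exists. Suppose further that $\mu$ has a bounded density on $[0,1]^q$, the set $\{g=0\}$ is convex, and $g$ is at least a constant times the $k$th power of the distance to that set. Then the assumption holds with $\nu=1/k$. Larger exponents arise when few features lie near the boundary of the anchor set.
\end{remark}

\begin{assumption}\label{ass:black}
The fit $\wh\kappa$ in the black-box option satisfies, for $\mu$-almost every $x$,
\[
\pr\{|\wh\kappa(x)-\kappa(x)|>t\}\le2\exp(-t^2/r^2)\quad\text{for all }t>0 .
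\]
\end{assumption}

This is the counterpart for $\kappa$ of Assumption 1 of \citet{ying}, stated on the probability scale.

\begin{theorem}\label{thm:black}
Let $\delta\in(0,1/2]$.

(i) Under Assumption~\ref{ass:xi}, $\|\wh\bb-\bb\|_1\le C\sqrt{\log(1/\delta)/N}$ with probability at least $1-2\delta$.

(ii) Under Assumptions~\ref{ass:xi}--\ref{ass:black}, the black-box option satisfies, with probability at least $1-4\delta$,
\[
\|\wh\bb_+-\bb_+\|_1\le C\left[\sqrt{\log(1/\delta)/N}+\left\{r\sqrt{\log(1/\delta)}\right\}^{1+\nu}\right].
\]
Here $C$ depends only on $\Delta,n_*,\alpha_{10},\alpha_{00}$ and, in (ii), on $\gamma,B,\nu$. The estimator uses none of these quantities, nor $r$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:theory}. Our main result replaces the black box by a smoothness condition.

\begin{assumption}\label{ass:holder}
The measure $\mu$ is supported in $[0,1]^q$. For some $s,L>0$, a version of $\kappa$ is $\ell=\lceil s\rceil-1$ times differentiable on $[0,1]^q$, and its Taylor polynomial $\kappa_x$ of degree $\ell$ at $x$ satisfies $|\kappa(x')-\kappa_x(x')|\le L\|x'-x\|_\infty^s$ for all $x,x'$.
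\end{assumption}

No density is required of $\mu$. It may have atoms or an irregular support. Define
\[
\chi_N^*=N^{-1/2}+\left\{\Big(\frac{\log N}{N}\Big)^{s/(2s+q)}\frac1{(\log N)^2}\right\}^{1+\nu}.
\]

\begin{theorem}\label{thm:smooth}
Let $\delta\in(0,1/2]$. Under Assumptions~\ref{ass:xi}, \ref{ass:margin} and \ref{ass:holder}, the smooth option satisfies, with probability at least $1-4\delta$,
\[
\|\wh\bb_+-\bb_+\|_1+|\wh\theta-\theta|\le C\chi_N^*\sqrt{\log(1/\delta)} .
\]
Here $C$ depends only on $\Delta,n_*,\alpha_{10},\alpha_{00},\gamma,B,\nu,s,L,q$. The estimator does not use $\nu$ or $B$.
\end{theorem}

Neither rate can be improved, whichever of the two samples is the smaller.

\begin{theorem}\label{thm:lower}
Fix $q\ge1$, $s,L,B>0$, $\nu\ge0$ and $0<\gamma\le1/4$. There is $c>0$ such that the following hold for all $n_0,n_1$ with $N$ sufficiently large.

(i) For every estimator $\wh\beta_{11}$, some model satisfying Assumptions~\ref{ass:xi}, \ref{ass:margin} and \ref{ass:holder} has
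\[
\pr(|\wh\beta_{11}-\beta_{11}|\ge c\chi_N^*)\ge1/3 .
\]

(ii) For every $r\in[N^{-1/2},1]$ there is a fit $\wh\kappa$ such that, for every estimator $\wh\beta_{11}$, some model satisfying Assumptions~\ref{ass:xi}--\ref{ass:black} has
\[
\pr\{|\wh\beta_{11}-\beta_{11}|\ge c(N^{-1/2}+r^{1+\nu})\}\ge1/3 .
\]
Both statements remain true if $P_{10}$, $P_{00}$, $\bb$ and all $\alpha_{ya}$ are known and only models with $\beta_{11}\ge c$ are allowed.
\end{theorem}

\begin{remark}
The exponent $s(1+\nu)/(2s+q)$ is at least $1/2$ exactly when $2s\nu\ge q$. In that range, the absence of a subpopulation does not change the rate. Below it, the minimax rate is slower than $N^{-1/2}$ by a power of $N$. It is still faster than the bound of Theorem~\ref{thm:black} at $r=N^{-s/(2s+q)}$, by the factor $(\log N)^{(1+\nu)(3s+2q)/(2s+q)}$.
\end{remark}

We close with the consequence for prediction. For any function $\wh\kappa$ with values in $[0,1)$ and any $t\in(0,1]$, Lemma~\ref{lem:id} suggests the predictor
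\[
\wh\eta_1^{\,t}=\Big(1-\frac{1-t}{t}\,\frac{\wh\kappa}{1-\wh\kappa}\Big)_+ .
\]
The choice $t=\theta$ is the oracle that knows the proportions.

\begin{proposition}\label{pro:pred}
If $\beta_{01}>0$, then $\sup_x|\wh\eta_1^{\,t}(x)-\wh\eta_1^{\,\theta}(x)|\le|t-\theta|/\{\theta(1-\theta)\}$.
\end{proposition}

\begin{remark}
Under Theorem~\ref{thm:smooth}, with $\beta_{01}$ bounded away from zero, the predictor with $t=\wh\theta$ is uniformly within $O_p(\chi_N^*)$ of the oracle. For every $\nu\ge0$ this is of smaller order than the regression rate $N^{-s/(2s+q)}$.
\end{remark}

\section{Discussions and Conclusions}

We have extended the guarantee of \citet{ying} from two target proportions to all four, at a faster rate, and shown that the new rates are optimal. The analysis of $\theta$ uses only that the target measure in one background is a multiple of an observed law plus a nonnegative remainder. It therefore also applies, one class at a time, with more labels or backgrounds, provided that each observed class satisfies our assumptions against the remainder.

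The results have some limitations. The estimators depend on $\delta$, and the smooth option needs $s$, $L$ and $\gamma$. Its constants are large, so it establishes the optimal rate but is not proposed for moderate samples. We report no experiments. Finally, the lower bounds use feature distributions with disconnected support. We do not claim that the same rates are minimax when the feature density is bounded below on the whole cube.

\appendix
\section{Appendix}
\subsection{Proofs for Section~\ref{sec:method}}\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
By construction,
\[
\kappa\,d\mu=\tfrac12\alpha_{01}\,dP_{01},\qquad(1-\kappa)\,d\mu=\tfrac12(\beta_{01}\,dP_{01}+\beta_{11}\,dP_{11}).
\]
The first claim follows from $g=\theta(1-\kappa)-(1-\theta)\kappa$ and $\theta\beta_{01}=(1-\theta)\alpha_{01}$. The same display gives $1-\eta_1=(\beta_{01}/\alpha_{01})\kappa/(1-\kappa)$, as in Proposition 1 of \citet{ying}. The last identity follows by conditioning on $(X,A)$.
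\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Put $\bar v_j=v_j/(1+v_j)$, with $\bar v_j=1$ if $v_j=\infty$. Add one independent observation to the batch. Within each level-$j$ cube, consider least squares on polynomials of degree at most $\ell$, using the observations with $A=1$ among all $m+1$.

The leverage of observation $i$ is the least squared norm of weights that reproduce these polynomials at $X_i$. Let $v$ be the value of $v_j(X_i)$ computed from the other $m$ observations. If $v<\infty$, minimizing over the weight $z$ placed on $i$ itself shows that the leverage is $\min_z\{z^2+(1-z)^2v\}=v/(1+v)$. If $v=\infty$, then $z=1$ is forced and the leverage is 1.

The leverages in a cube sum to the rank of its design matrix, which is at most $d$. There are $2^{jq}h^{-q}$ level-$j$ cubes, and $2^{jq}$ of them lie in each level-0 cube. By exchangeability of the $m+1$ observations,
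\[
E\int\bar v_j\,d\mu\le\frac{d2^{jq}}{mh^q},\qquad E\int c_j\bar v_j\,d\mu\le d,\qquad E\int c_0\bar v_j\,d\mu\le d2^{jq}.
\]
At each $x$, either $\bar v_j>1/2$ or $v_j\le2\bar v_j$. By Markov's inequality, the expected measure of the set where goodness fails at level $j$ is at most $2d2^{jq}/(mh^q)+6d2^{-js}/\lambda$. The sum over $j\le J$ is at most
\[
4d(mh^q)^{-1/2}+6d/\{\lambda(1-2^{-s})\}\le\gamma/1000 .
\]

Given the design, the $R_i$ with $A_i=1$ are independent Bernoulli variables with means $\kappa(X_i)$. The weights reproduce $\kappa_x$, so the bias is $\sum_iw_i(\kappa-\kappa_x)(X_i)$. Its absolute value is at most $L(2^{-j}h)^s(c_jv_j)^{1/2}$, and (\ref{eq:good}) gives the stated bound. The variance bound is immediate, and the tail bound is Hoeffding's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
All roots of $T_K(1-2y)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $T_K(3)\le6^K$. The constant term is 1, so the same bound holds for $F_K$. The sum of absolute coefficients is submultiplicative, which gives the first claim.

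For $y=\sin^2\phi$ with $0\le\phi\le\pi/2$, we have $F_K(y)=\sin^2(K\phi)/(K^2\sin^2\phi)$. This gives the bounds on $[0,1]$. If $y\le1/(4K^2)$, then $K\phi\le\pi/4$, and so $\sin(K\phi)\ge0.9K\phi\ge0.9K\sin\phi$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:theory}}\label{app:theory}

We use three elementary facts. First, under Assumption~\ref{ass:margin}, for $z>0$ and $p'\ge2+\nu$, splitting the range of $g$ at the points $2^kz$ gives
\begin{equation}\label{eq:peel}
\int_{g>0}g\min\{1,(z/g)^{p'}\}\,d\mu\le Bz^{1+\nu}+\sum_{k\ge0}B(2^{k+1}z)^{1+\nu}2^{-kp'}\le Cz^{1+\nu}.
\end{equation}
Second, Assumption~\ref{ass:margin} gives $\theta\ge\gamma/2$. If $\wh\theta\ge\gamma/4$, the map (\ref{eq:beta}) is Lipschitz. Otherwise $|\wh\theta-\theta|\ge\gamma/4$, while $\wh\bb_+$ is bounded. In both cases,
\begin{equation}\label{eq:lip}
\|\wh\bb_+-\bb_+\|_1\le C\big(|\wh\beta_{10}-\beta_{10}|+|\wh\theta-\theta|+|\wh\varrho-\varrho|+|\wh\alpha_{01}-\alpha_{01}|\big).
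\end{equation}
By Hoeffding's inequality, each of the last two errors is at most $C\sqrt{\log(1/\delta)/N}$ with probability at least $1-\delta$. Third, suppose that each of $k=\lceil4\log(1/\delta)\rceil$ independent estimates lies in a given interval with probability at least $0.9$. Then their median lies in it with probability at least $1-e^{-0.32k}\ge1-\delta$.

The next lemma allows the fit to abstain on part of the feature space.

\begin{lemma}\label{lem:thr}
Let Assumption~\ref{ass:margin} hold and $\delta\le1/2$. Suppose that $\wh\kappa=-\infty$ outside a set $G$ determined by its training data, and that for $\mu$-almost every $x$,
\[
\pr\{x\in G,\ |\wh\kappa(x)-\kappa(x)|>t\}\le2e^{-t^2/r^2}\quad\text{for all }t>0 .
\]
Then, with probability at least $1-\delta-\pr\{\mu(G^c)>\gamma/4\}$, the estimator (\ref{eq:thr}) satisfies
\[
0\le\theta-\wt\theta\le C\big[\sqrt{\log(1/\delta)/n}+\{r\sqrt{\log(1/\delta)}\}^{1+\nu}\big].
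\]
\end{lemma}

\begin{proof}
Let $W_t=I\{\wh\kappa\ge t\}$ and $\epsilon=\sqrt{\log(8/\delta)/(2n)}$. The empirical distribution function of $n$ i.i.d.\ variables has uniform error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ \citep{massart}. For $k=0,1$, apply this, given $\wh\kappa$, to the variable that equals $\wh\kappa(X)$ if $(A,R)=(1,k)$ and $-\infty$ otherwise. With probability at least $1-\delta/2$, for all $t$,
\begin{equation}\label{eq:dkw}
\Big|\wh E\{AW_t(\theta-R)\}-\int W_tg\,d\mu\Big|\le\epsilon,\qquad\Big|\wh E(AW_t)-\int W_t\,d\mu\Big|\le2\epsilon .
\end{equation}
Then (\ref{eq:ratio}) gives $\wt\theta\le\theta$. Also $\wt\theta\ge0$, by taking $t$ large. We may assume $\epsilon\le\gamma/8$, since otherwise the upper bound is trivial.

Put $u=r\sqrt{2\log(8/\delta)}$ and $W=W_{\theta-u}$. The set $\{x\in G:g=0,\ W=0\}$ has expected measure at most $(\delta^2/32)\mu(g=0)$. Its measure is thus at most $\mu(g=0)/4$ with probability at least $1-\delta/4$. If also $\mu(G^c)\le\gamma/4$, then $\int W\,d\mu\ge\gamma/2$.

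If $g(x)>2u$ and $W(x)=1$, then $x\in G$ and $\wh\kappa(x)-\kappa(x)>g(x)/2$. By (\ref{eq:peel}),
\[
E\int_{g>2u}Wg\,d\mu\le2e^{-u^2/(2r^2)}\int ge^{-g^2/(8r^2)}d\mu\le(\delta/4)Cr^{1+\nu}.
\]
So $\int Wg\,d\mu\le B(2u)^{1+\nu}+Cr^{1+\nu}$ with probability at least $1-\delta/4$. On the intersection of these events, (\ref{eq:ratio}) and (\ref{eq:dkw}) give $\theta-\wt\theta\le(4/\gamma)(2\epsilon+Cu^{1+\nu})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:black}]
Given $\wh\xi_0$, the mean of $\bar\xi$ is $\varrho P_{00}\wh\xi_0+\beta_{10}(P_{10}\wh\xi_0-P_{00}\wh\xi_0)$. The four averages in (\ref{eq:b10}) involve variables in $[0,1]$. With probability tending to one, each uses at least $cN$ observations. By Chebyshev's inequality and Assumption~\ref{ass:xi}, there is $N_0$ such that, for $N\ge N_0$, (\ref{eq:b10}) is within $C/\sqrt N$ of $\beta_{10}$ with probability at least $0.9$.

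If $\lfloor N/k\rfloor\ge N_0$, the median over $k$ groups is therefore within $C\sqrt{k/N}$ of $\beta_{10}$ with probability at least $1-\delta$. Otherwise this bound is trivial for large $C$. Together with the bound on $\wh\varrho$, this proves (i). For (ii), apply Lemma~\ref{lem:thr} with $G=\mathbb R^q$, and then (\ref{eq:lip}).
\end{proof}

\subsubsection*{Analysis of the signed-weight estimator}

Let Assumptions~\ref{ass:margin} and~\ref{ass:holder} hold, and let $N$ be large. All $o(1)$ terms are uniform over these models. Let $\mF$ be the $\sigma$-field generated by folds 1--3 and the design of fold 4. Define
\[
\mE=\{x:\text{fold 3 is good at }x,\ |\wt\kappa(x)-\kappa(x)|>H\}\cup\{g<0\},\qquad S_\circ=S\setminus\mE .
\]
For a cube $Q$ of side $h$, put $\tau_Q=\min\{1,h^q/\mu(Q)\}$.

\begin{lemma}\label{lem:loc}
We have $E\mu(\mE)\le2N^{-4}$. There is an event $\Omega\in\mF$ with probability at least $0.93$ on which:
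\begin{itemize}
\item[(a)] $0\le\theta-\wt\theta\le C\{N^{-1/2}+N^{-s(1+\nu)/(2s+q)}\}\le H$;
\item[(b)] $0\le g\le3H$ on $S_\circ$, and $\mu(S_\circ\cap\{g=0\})\ge\gamma/2$;
\item[(c)] $c_0(x)+mh^q\ge mh^q/(2\tau_Q)$ for every batch of fold 4, every level-0 cube $Q$ and every $x\in Q$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fit}, at a good point $\wt\kappa$ has absolute bias at most $H/2$. Its squared weight norm is at most $\lambda/(nh^q)\le H^2/(8\log N)$. Its error therefore exceeds $H$ with probability at most $2N^{-4}$. Integration over $x$ gives the first claim.

At its good points, the fit of Step 1 has absolute bias and weight norm at most $CN^{-s/(2s+q)}$. It thus meets the condition of Lemma~\ref{lem:thr} with $r=C'N^{-s/(2s+q)}$, and $\pr\{\mu(G^c)>\gamma/4\}\le0.004$. Since $N^{-s/(2s+q)}=o(H)$, (a) holds with probability at least $0.946$.

Under (a), every $x\in S_\circ$ has $\kappa(x)\ge\wt\theta-2H\ge\theta-3H$. A point with $g=0$ belongs to $S_\circ$ unless it lies in $\mE$, fold 3 is not good there, or more than $K_0$ of the $2K_0$ batches are not good there. These three sets have total expected measure at most $2N^{-4}+3\gamma/1000$. By Markov's inequality, (b) fails with additional probability at most $0.01$.

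For (c), it suffices that $c_0\ge m\mu(Q)/2$ on every cube with $\mu(Q)>2h^q$. By Chernoff's bound, this fails somewhere with probability at most $2K_0h^{-q}e^{-mh^q/4}=o(1)$.
\end{proof}

\begin{lemma}\label{lem:W}
There are an integer $D_0$ and a constant $C_*$, depending only on $(s,q)$, with the following property. On $\Omega$, let $(K,t)$ be any pair in Step 4, let $x\in S_\circ$ lie in the level-0 cube $Q$, and put $y=\{t-\kappa(x)\}/(4H)$. Then $W=W_{K,t}(x)$ satisfies
\[
F_K(y)^p\le E(W\mid\mF)\le F_K(y)^p+2e^{-K},\quad
\var(W\mid\mF)\le e^{2C_*K}\tau_Q,\quad E(W^2\mid\mF)\le e^{2C_*K}.
\]
\end{lemma}

\begin{proof}
All moments are conditional on $\mF$. Both $t$ and the choice of good batches are $\mF$-measurable, so the arrays $(Z_{i,j})_j$ are independent over $i$. By Lemma~\ref{lem:loc}(a,b), $|y|\le1$. Lemma~\ref{lem:fit}, (\ref{eq:good}), Lemma~\ref{lem:loc}(c) and the definition of $H$ give
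\begin{equation}\label{eq:levels}
|E\wh\kappa_{i,j}(x)-\kappa(x)|\le H2^{-js/2},\qquad\var\{\wh\kappa_{i,j}(x)\}\le H^22^{j(s+q)}\tau_Q .
\end{equation}
Write $D=D_0K\le J$ and $|\mathbf j|=j_1+\dots+j_k$.

\textbf{Bound on the bias.} Put $z_{i,j}=EZ_{i,j}$ for $j\le D$, and $z_{i,D+1}=\{E\wh\kappa_{i,D}(x)-\kappa(x)\}/(4H)$. Then $\sum_{j=0}^{D+1}z_{i,j}=y$ for every $i$. By (\ref{eq:levels}), $|z_{i,j}|\le C_12^{-js/2}$ with $C_1=2^{1+s/2}$. In the expansion of $y^k=\prod_{i\le k}\sum_jz_{i,j}$, the terms with $|\mathbf j|\le D$ add up to $EU_k$. Hence
\[
|EU_k-y^k|\le C_1^k\sum_{|\mathbf j|>D}2^{-s|\mathbf j|/2}\le2^{-sD/4}C_2^k,\qquad C_2=\frac{C_1}{1-2^{-s/4}} .
\]
Let $D_0$ be the smallest integer with $2^{sD_0/4}\ge e(6C_2)^p$. Lemma~\ref{lem:poly} gives $|\sum_ka_{K,k}EU_k-F_K(y)^p|\le e^{-K}$. The offset $e^{-K}$ in (\ref{eq:W}) now yields the first claim.

\textbf{Bound on the variance.} By (\ref{eq:levels}), $\var(Z_{i,j})\le2^{j(s+q)}\tau_Q$ and $EZ_{i,j}^2\le(2C_1)^22^{j(s+q)}$. By independence, for $|\mathbf j|\le D$,
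\[
\var\Big(\prod_{i\le k}Z_{i,j_i}\Big)\le\sum_{i\le k}\var(Z_{i,j_i})\prod_{i'\ne i}EZ_{i',j_{i'}}^2\le k(2C_1)^{2k}2^{(s+q)D}\tau_Q .
\]
The sum defining $U_k$ has $\binom{D+k}{k}\le2^{D+k}$ terms, and $k\le pK$. Minkowski's inequality gives
\[
\var(W)^{1/2}\le\sqrt{pK}\,(24C_1)^{pK}\,2^{\{1+(s+q)/2\}D_0K}\sqrt{\tau_Q}.
\]
Also $|EW|\le6^{pK}+2$. The two remaining claims follow for a large enough $C_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We first show that, for large $N$,
\begin{equation}\label{eq:const}
\pr(0\le\theta-\check\theta\le C\chi_N^*)\ge0.9 .
\end{equation}
By Lemma~\ref{lem:loc}, with probability at least $1-2N^{-3}$, no observation of fold 5 with $A=1$ falls in $\mE$. On that event, $\check\theta$ is unchanged if every $W_{K,t}$ is set to zero outside $S_\circ$. We analyze these modified weights, conditionally on $\mF$ and on the event $\Omega$. For such a weight $W$, write $\bar W(x)=E\{W(x)\mid\mF\}$. Since $p$ is even, Lemma~\ref{lem:W} gives $\bar W\ge0$.

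\textbf{Bound on the fluctuations.} The restriction of $W$ to a level-0 cube depends only on the $R_i$ of fold 4 in that cube. These restrictions are therefore independent. For any $\mF$-measurable function $f$ with $|f|\le1$ on $S_\circ$,
\[
\var\Big(\int Wf\,d\mu\Big)\le\sum_Q\mu(Q)^2e^{2C_*K}\tau_Q\le e^{2C_*K}h^q .
\]
Take $f=1$ and $f=g/(3H)$, and add the sampling variance of fold 5. We obtain
\begin{align}
\var\{\wh E(AW)\}&\le e^{2C_*K}(h^q+1/n),\label{eq:den}\\
\var[\wh E\{AW(\theta-R)\}]&\le e^{2C_*K}(9H^2h^q+1/n)\le Ce^{2C_*K}(\log N)/N.\nonumber
\end{align}
The means of the two averages are $\int\bar W\,d\mu$ and $\int\bar Wg\,d\mu$. There are $O\{(\log N)^3\}$ pairs $(K,t)$. By Chebyshev's inequality and a union bound, with probability $1-O\{(\log N)^{-2}\}$,
\begin{equation}\label{eq:num}
\Big|\wh E\{AW_{K,t}(\theta-R)\}-\int\bar W_{K,t}\,g\,d\mu\Big|\le\epsilon_K\quad\text{for all }(K,t).
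\end{equation}
The integrals are nonnegative, so (\ref{eq:ratio}) shows that every candidate in Step 4 is at most $\theta$. Thus $\wt\theta\le\check\theta\le\theta$. If $2s\nu\ge q$, Lemma~\ref{lem:loc}(a) now gives (\ref{eq:const}).

\textbf{The case $2s\nu<q$.} Here $s(1+\nu)/(2s+q)<1/2$. Take $K=\lfloor c\log N\rfloor$. Since $J\asymp\log N$, for small enough $c>0$ this $K$ is among those in Step 4, the right side of (\ref{eq:den}) tends to zero, and $\epsilon_K\le(H/K^2)^{1+\nu}$.

By Lemma~\ref{lem:loc}(a), some grid point $t$ lies in $[\theta,\theta+H/K^2]$. For this $t$, we have $g/(4H)\le y\le1$ on $S_\circ$, and $y\le1/(4K^2)$ where $g=0$. Lemmas~\ref{lem:poly}, \ref{lem:loc}(b) and \ref{lem:W} give $\int\bar W\,d\mu\ge2^{-p}\gamma/2$. By (\ref{eq:den}), $\wh E(AW)\ge2^{-p}\gamma/4$ with probability $1-o(1)$. Since $p\ge2+\nu$, the same lemmas and (\ref{eq:peel}) give
\[
\int\bar Wg\,d\mu\le\int_{g>0}g\min\Big\{1,\Big(\frac{4H}{K^2g}\Big)^p\Big\}d\mu+2e^{-K}B(3H)^{1+\nu}\le C(H/K^2)^{1+\nu}.
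\]
By (\ref{eq:ratio}) and (\ref{eq:num}), $\theta-\check\theta\le C(H/K^2)^{1+\nu}\le C\chi_N^*$. The total failure probability is at most $0.07+o(1)$, which proves (\ref{eq:const}).

\textbf{General $\delta$.} The sequence $\sqrt N\chi_N^*$ is bounded above and below if $2s\nu\ge q$, and is eventually increasing otherwise. Hence $\chi^*_{\lfloor N/k\rfloor}\le C\sqrt k\,\chi_N^*$ whenever $\lfloor N/k\rfloor\ge2$. If the groups are large enough for (\ref{eq:const}), the median version satisfies $|\wh\theta-\theta|\le C\chi_N^*\sqrt{\log(1/\delta)}$ with probability at least $1-\delta$. If they are not, then $\sqrt k\,\chi_N^*\ge\sqrt{k/N}\ge c$ and the bound is trivial. The theorem follows from (\ref{eq:lip}) and the bound on $\wh\beta_{10}$ in the proof of Theorem~\ref{thm:black}.
\end{proof}

\subsubsection*{Lower bounds}

We need two priors with many equal moments, each concentrated almost entirely on its smallest support point.

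\begin{lemma}\label{lem:prior}
Let $K\ge1$ and $0<\zeta\le1/80$. There are probability measures $\Pi_0$ on $\{0,1,4,\dots,K^2\}$ and $\Pi_1$ on $\{-\zeta,1,4,\dots,K^2\}$ whose moments agree up to order $K$, with $\Pi_0(\{0\})\ge1-4\zeta$ and $\Pi_1(\{-\zeta\})\ge1-4\zeta$. If $K=1$, then $\Pi_0$ is the point mass at zero.
\end{lemma}

\begin{proof}
Take the nodes $z_{-1}=-\zeta$ and $z_j=j^2$ for $0\le j\le K$. Put $\sigma_i=1/\prod_{k\ne i}(z_k-z_i)$. Up to sign, $\sum_i\sigma_if(z_i)$ is a divided difference of order $K+1$, so it vanishes for polynomials $f$ of degree at most $K$. The signs alternate, starting with $\sigma_{-1}>0$.

Let $\Pi_1$ and $\Pi_0$ be the normalized positive and negative parts of the measure with masses $\sigma_i$. They have the same normalizing constant, which is at least $\sigma_{-1}$. For $j\ge1$,
\[
\frac{|\sigma_j|}{\sigma_{-1}}=\frac{2\zeta\prod_{k=1}^K(k^2+\zeta)}{(j^2+\zeta)(K-j)!\,(K+j)!}\le\frac{2\zeta e^{2\zeta}}{j^2},
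\]
because $(K!)^2\le(K-j)!\,(K+j)!$. These ratios sum to at most $4\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{A family of models.} Fix $\alpha_{01}=1/2$, $\alpha_{10}=\alpha_{00}=\beta_{10}=\beta_{00}=1/4$, and any $P_{10}\ne P_{00}$. Assumption~\ref{ass:xi} holds with $\wh\xi_0=\xi_0$.

For a dyadic $h\le1/2$, divide $[0,1/2]\times[0,1]^{q-1}$ into $M=h^{-q}/2$ cubes $Q$ of side $h$. The \emph{core} of $Q$ is the concentric cube of side $h/2$. Let $\phi_Q$ be rescaled copies of one smooth function with values in $[0,1]$, supported in the interior of $Q$ and equal to 1 on its core. Let $\psi$ be a fixed smooth function with values in $[0,1]$ that vanishes for $x_1\le1/2$ and equals 1 on $V=[3/4,1]\times[0,1]^{q-1}$.

Let $b\le1/10$ be a small constant, and let $K\ge1$ and $\rho>0$ satisfy $\rho K^2\le b$. Put
\[
w=\min\{1/10,\ B(b/16)^\nu/2\},\qquad\zeta=\min\{1/80,\ B(\rho/8)^\nu/16\}\asymp\rho^\nu .
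\]
Let $P_*$ spread mass $w$ uniformly on $V$ and mass $(1-w)/M$ uniformly on each core. For $b'\in[b/2,b]$ and $u=(u_Q)\in[-\zeta,K^2]^M$, define
\[
e_u=b'\psi+\rho\sum_Qu_Q\phi_Q,\qquad f_u=1+\varsigma e_u,\qquad Z_u=P_*f_u ,
\]
where $\varsigma=1$ if $n_0\le n_1$ and $\varsigma=-1$ otherwise. Then $f_u$ and $Z_u$ lie in $[0.9,1.1]$.

Given $A=1$, let the features have law $(f_u/Z_u)P_*$ in the target and $P_*$ in the source if $\varsigma=1$. If $\varsigma=-1$, exchange the two laws. Thus only a sample of size $N$ depends on $u$ and $b'$. The ratio of the target law to the source law $P_{01}$ is $\omega_u=(f_u/Z_u)^\varsigma$. Set
\[
\beta_{01}=\tfrac12\operatorname{ess\,inf}\omega_u,\qquad\beta_{11}=\tfrac12-\beta_{01},\qquad\beta_{11}\,dP_{11}=(\tfrac12\omega_u-\beta_{01})\,dP_{01}.
\]
This is a model as in Section~\ref{sec:setup}, with $\kappa=1/(1+\omega_u)$ and $0.45P_*\le\mu\le P_*$. For fixed $Z_u$, the ratio $\omega_u$ is an increasing function of $e_u$ with derivative at least $0.7$. Similarly, $\kappa$ is a decreasing function of $e_u$ with derivative at most $-1/8$.

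Call $u$ \emph{regular} if $u_{\min}=\min_Qu_Q$ belongs to $\{0,-\zeta\}$, at least $(1-8\zeta)M$ coordinates equal $u_{\min}$, and all others are at least 1. For regular $u$,
\[
\mu(g=0)\ge0.45(1-w)(1-8\zeta)\ge1/4 .
\]
The remaining cores have $g\ge\rho/8$ and total mass at most $8\zeta\le B(\rho/8)^\nu/2$. The set $V$ has $g\ge b/16$ and mass at most $B(b/16)^\nu/2$. Hence Assumption~\ref{ass:margin} holds. Lemma~\ref{lem:id} gives $\beta_{11}\ge2\int_Vg\,d\mu\ge c$. Finally,
\begin{equation}\label{eq:b01}
\beta_{01}=\tfrac12\{(1+\varsigma\rho u_{\min})/Z_u\}^\varsigma .
\end{equation}

\textbf{Choice of parameters.} For (i), let $h$ be the largest dyadic number not exceeding $(\log N/N)^{1/(2s+q)}$, and put $K=\lceil8\log N\rceil$ and $\rho=bh^s/K^2$. The bumps have disjoint supports and heights at most $bh^s$, so the $s$-H\"older norm of $e_u$ is at most $Cb$. The function $\kappa$ is a smooth function of $e_u$, with derivatives bounded uniformly in $Z_u$. By the chain rule, Assumption~\ref{ass:holder} holds once $b$ is small.

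For (ii), put $K=1$ and $\rho=br$, and let $h\to0$ with $N$ and $r$ fixed. Let $\wh\kappa$ ignore the data and return the function $\kappa$ of the model with $u=0$ and $b'=b$. This function does not depend on $h$. Its uniform error is at most $C(\rho+b-b')$. This is at most $r\sqrt{\log2}$ if $b$ is small and $b-b'\le b/\sqrt N$, and then Assumption~\ref{ass:black} holds.

It suffices to prove each term of the two lower bounds separately.

\textbf{The term $N^{-1/2}$.} Take $u=0$ and $b'\in\{b,\ b-c'/\sqrt N\}$ with $0<c'\le b/2$. The two perturbed laws have $P_*$-densities that exceed $0.8$ and differ by at most $Cc'/\sqrt N$. Their $\chi^2$-divergence is at most $Cc'^2/N$. For small $c'$, the two data distributions are therefore within $1/3$ in total variation. By (\ref{eq:b01}), $\beta_{01}=(1+\varsigma b'w)^{-\varsigma}/2$, and its two values differ by at least $c/\sqrt N$. Any estimator errs by at least half this distance with probability at least $1/3$ in one of the two models. This gives the root-$N$ term in both parts, and it proves (i) when $2s\nu\ge q$.

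\textbf{Separation of the two priors.} From now on $b'=b$, and $2s\nu<q$ in (i). Under hypothesis $k\in\{0,1\}$, draw the $u_Q$ independently from the measure $\Pi_k$ of Lemma~\ref{lem:prior}. In both parts,
\begin{equation}\label{eq:many}
\zeta\sqrt M/K^2\to\infty .
\end{equation}
In (i) this holds because the left side is of order $h^{s\nu-q/2}K^{-2\nu-2}$. In (ii) it holds because $M\to\infty$.

By Chebyshev's inequality, with probability at least $1-1/(4\zeta M)\to1$, the vector $u$ is regular and $u_{\min}=-k\zeta$. The variable $Z_u$ has the same mean under both hypotheses. Its standard deviation is at most $\rho K^2/\sqrt M$, which is $o(\rho\zeta)$ by (\ref{eq:many}). By (\ref{eq:b01}), there are two numbers at distance at least $\rho\zeta/3$ such that, under hypothesis $k$, $\beta_{11}$ is within $o_p(\rho\zeta)$ of the $k$th number.

\textbf{Closeness of the two mixtures.} Consider a Poisson process with intensity $2Nf_uP_*$. It has at least $N$ points with probability at least $1-e^{-cN}$. Given their number, the points in random order are i.i.d.\ with law $(f_u/Z_u)P_*$. The data require at most $N$ draws from this law, and all their other ingredients have laws free of $u$. So the total variation distance between the two mixtures of data distributions exceeds that between the two mixtures of processes by at most $2e^{-cN}$.

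The counts in the cores are sufficient for $u$. They are independent Poisson variables with means $\Lambda(1+\varsigma\rho u_Q)$, where $\Lambda=2N(1-w)/M\le4Nh^q$. Let $L_z$ be the likelihood ratio of the Poisson law with mean $\Lambda(1+\varsigma\rho z)$ to the Poisson law with mean $\Lambda$. Under the latter law, $E(L_zL_{z'})=\exp(\Lambda\rho^2zz')$. Expanding the exponential and using Lemma~\ref{lem:prior},
\begin{equation}\label{eq:chi}
E\Big\{\int L_z\,d(\Pi_1-\Pi_0)(z)\Big\}^2=\sum_{j>K}\frac{(\Lambda\rho^2)^j}{j!}\Big\{\int z^j\,d(\Pi_1-\Pi_0)\Big\}^2\le4\sum_{j>K}\frac{\tau^j}{j!},\quad\tau=\Lambda\rho^2K^4 .
\end{equation}
In (i), $\tau\le4b^2Nh^{2s+q}\le\log N$, so (\ref{eq:chi}) is at most $4e^{-K+e\tau}\le4N^{-5}$. The total variation distance is then at most $N^{-5/2}$ for one core, and at most $MN^{-5/2}\to0$ for all cores together.

In (ii), $\Pi_0$ is the point mass at zero, so (\ref{eq:chi}) is the $\chi^2$-divergence for one core. As $\tau\le2N/M\to0$, it is eventually at most $4\tau^2$. The $\chi^2$-divergence for all cores is at most $(1+16N^2/M^2)^M-1$, which tends to zero as $M\to\infty$.

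\textbf{Conclusion.} Given an estimator, decide for the hypothesis whose number is nearer to $\wh\beta_{11}$. The two error probabilities of this test sum to at least one minus the total variation distance, hence to at least $1-o(1)$. Outside an event of prior probability $o(1)$, the vector $u$ is regular and an error of the test forces $|\wh\beta_{11}-\beta_{11}|\ge\rho\zeta/12$. So some regular $u$ has
\[
\pr(|\wh\beta_{11}-\beta_{11}|\ge\rho\zeta/12)\ge1/2-o(1)\ge1/3 .
\]
Finally, $\rho\zeta\asymp\rho^{1+\nu}$. This is of the order of the second term of $\chi_N^*$ in (i), and of order $r^{1+\nu}$ in (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:pred}]
For $0\le w<w'$, the function $z\mapsto(1-wz)_+-(1-w'z)_+$ on $[0,\infty)$ is nonnegative. Its maximum is $1-w/w'$, attained at $z=1/w'$. For $t\ne\theta$, let $t_-$ and $t_+$ be the smaller and the larger of $t$ and $\theta$. Taking $w=(1-t_+)/t_+$ and $w'=(1-t_-)/t_-$ gives
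\[
1-\frac w{w'}=\frac{t_+-t_-}{t_+(1-t_-)}\le\frac{|t-\theta|}{\theta(1-\theta)} .\qedhere
\]
\end{proof}

\end{document}
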